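\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\bra}[1]{\langle #1\vert}
\newcommand{\eul}{\mathrm{e}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\alphadc}{\alpha_{\rm dc}}

\title[Product bases in the PRODSAT phase]{Product bases in the PRODSAT phase\\ of random quantum satisfiability}
\author{Claude}
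\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the PRODSAT phase of random $k$-QSAT, the Hamiltonian on $N$ qubits has product states of zero energy. We study whether these states span its kernel. For $k=3$ we prove that with high probability they do, at every constraint density $\alpha$ below the dimer covering threshold. For all sufficiently large $k$ the answer changes inside the phase. Product solutions span the kernel for $\alpha<3/(\eul k)$, but for $C/k\le\alpha\le1$, with $C$ an absolute constant, they are all orthogonal to a zero energy subspace of dimension at least $2^{(1-1/k)N}$. For $C/k\le\alpha\le1-\eul^{-k/3}$ the fraction of the kernel that they miss is $2^{-\Theta(N/(\alpha k^2))}$. The missing states are caused by explicit subgraphs of the factor graph, which we identify from a Koszul complex. We also prove that generic separable projectors give the generic kernel dimension whenever each qubit lies in at most three constraints, and that this can fail with four.
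\end{abstract}

\maketitle

\section{Introduction}

Quantum $k$-satisfiability ($k$-QSAT), due to Bravyi \cite{Bravyi}, asks whether a sum of local projectors has a state of zero energy. A formula $F$ on the qubits $[N]=\{1,\dots,N\}$ is a list of $M$ constraints. A constraint $a$ involves a set of $k$ qubits, also denoted $a$, and forbids one unit vector $\ket{\Phi^a}$ of these qubits. We write $\cH_V=(\mathbb C^2)^{\otimes V}$ for $V\subseteq[N]$. The solutions of $F$ are the nonzero vectors of $\cH_{[N]}$ in the kernel of
\begin{equation}
H_F=\sum_{a\in F}\ket{\Phi^a}\bra{\Phi^a}\otimes I_{[N]\setminus a}.
\end{equation}
The incidences between constraints and qubits form the factor graph. In a \emph{random formula} the $M$ sets are independent uniform $k$-subsets of $[N]$, and the $\ket{\Phi^a}$ are independent uniform unit vectors. An event holds with high probability (w.h.p.) if its probability tends to one as $N\to\infty$, with $k$ fixed and $M/N\to\alpha$.

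The existence of product solutions is well understood. For almost all projectors there is one exactly when the factor graph has a dimer covering, that is, when each constraint can be matched to a qubit of its own. This was found by Laumann, L\"auchli, Moessner, Scardicchio and Sondhi \cite{LLMSS}, proved in detail by Lee, Macris, Ravelomanana and Vantalon \cite{LMRV}, and extended to qudits in \cite{AGR1}. Dimer coverings exist w.h.p.\ below a threshold $\alphadc(k)$ and are absent w.h.p.\ above it \cite{BLS,LMRV}. One has $\alphadc(3)\approx0.92$, and $\alphadc(k)$ tends to $1$ from below. The range $\alpha<\alphadc(k)$ is the PRODSAT phase. For large $k$ it is followed by an ENTSAT phase, where solutions exist but are all entangled \cite{AKS,SMLM}.

These results do not say whether the product solutions account for the whole kernel. Let $\cP_F$ be their linear span, and put
\begin{equation}
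\Delta(F)=\dim\ker H_F-\dim\cP_F .
\end{equation}
This is the dimension of the space of zero energy states orthogonal to every product solution. It vanishes exactly when the kernel has a basis of product states. The question whether $\Delta(F)=0$ is raised in \cite{LLMSS}, where both answers are observed on small graphs. The description of clustering in $3$-QSAT by Morampudi et al.\ \cite{MHSML} starts from a related decomposition of the kernel over product states of the core. Lee et al.\ \cite{LMRV} study the question numerically for $k=3$ and $M=N\le11$. They ask how much of the kernel lies outside $\cP_F$, and whether the entanglement of the ENTSAT phase already appears below $\alphadc(k)$. We answer these questions in the thermodynamic limit for $k=3$ and for large $k$.

\begin{theorem}[Main Theorem]\label{main}
There are absolute constants $C$ and $k_0$ such that a random formula with $k\ge3$ and density $\alpha>0$ satisfies the following w.h.p.
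\begin{enumerate}[\rm(a)]
\item If $k=3$ and $\alpha<\alphadc(3)$, or if $k$ is arbitrary and $\alpha<3/(\eul k)$, then $\Delta(F)=0$.
\item If $k\ge k_0$ and $C/k\le\alpha\le1$, then
\[
\Delta(F)\ \ge\ 2^{\,N-CN/(\alpha k^2)}\ \ge\ 2^{(1-1/k)N}.
\]
\item If $k\ge k_0$ and $\alpha\le1-\eul^{-k/3}$, then
\[
\Delta(F)\ \le\ 2^{-N/(10\alpha k^2)}\,\dim\ker H_F .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For large $k$ the product basis is thus lost at a density of order $1/k$. This is below even the leaf removal threshold, which is of order $(\ln k)/k$ and up to which product solutions can be built in linear time \cite{LMSS,LMRV}. The ratio $\Delta(F)/\dim\ker H_F$ is zero for $\alpha<3/(\eul k)$, is $2^{-\Theta(N/(\alpha k^2))}$ for $C/k\le\alpha\le1-\eul^{-k/3}$, and is one for $\alphadc(k)<\alpha\le1$.
\end{remark}

A second problem posed in \cite{LMRV} concerns \emph{separable} projectors, for which every $\ket{\Phi^a}$ is a product state. On a fixed factor graph, $\dim\ker H_F$ takes its minimum, the \emph{generic dimension}, for almost all projectors \cite{LMSS}. Separable projectors are easier to handle and are used to bound the generic dimension from above \cite{BMR,LMRV}, but the bound can be strict \cite{LLMSS}. On numerical grounds, \cite{LMRV} suggests that it is exact when all qubits have degree less than $k$. As a statement about all such graphs, this is true for $k\le4$ and false for $k\ge5$.

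\begin{theorem}\label{separable}
If every qubit lies in at most three constraints, then almost all separable projectors give the generic dimension. The constraints may have arbitrary sizes. On the other hand, for each $k\ge5$ there is a $k$-QSAT factor graph with a dimer covering and maximum qubit degree four on which no separable projectors give the generic dimension.
\end{theorem}

Section \ref{strategy} introduces the subgraphs that control $\Delta(F)$, which we call knots, and reduces Theorem \ref{main} to three statements about them. The first is proved in section \ref{algebra} with the Koszul complex, used as in the theory of multigraded resultants \cite{GKZ,WZ}. (A different cohomological description of $\ker H_F$, through Lie algebras, is given in \cite{AGR2}.) The second is a first moment computation, in section \ref{counting}. The third, in section \ref{converse}, constructs knots in the random graph. It uses the planting argument of Mossel, Niles-Weed, Sun and Zadik \cite{MNSZ} and the quantum local lemma of Ambainis, Kempe and Sattath \cite{AKS}. Theorem \ref{separable} is proved in section \ref{sepsection}, which is independent of the probabilistic sections.

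\section{Strategy of proof and main results}\label{strategy}

We first relate $\Delta(F)$ to the geometry of an arbitrary factor graph, and then examine this geometry in the random ensemble.

\subsection{First step: a geometric obstruction}

For a set $S$ of constraints, let $d_S(i)$ be the number of constraints of $S$ that contain qubit $i$. Define
\[
V(S)=\{i:d_S(i)\ge1\},\qquad q(S)=\#\{i:d_S(i)\ge3\},\qquad w(S)=\prod_{i=1}^N|2-d_S(i)| .
\]

\begin{definition}
A set $S$ of at least two constraints is a \emph{knot} if no qubit has $d_S(i)=2$ and $q(S)=|S|-1$. A knot is \emph{tight} if $q(T)<|T|$ for every nonempty $T\subseteq S$.
\end{definition}

A knot has a qubit of degree at least three, so it has at least three constraints.

\begin{theorem}\label{knots}
For every factor graph and almost all projectors,
\[
\Delta(F)\le\sum_{S\subseteq F\ \mathrm{knot}}w(S).
\]
If $F$ is itself a tight knot, then also $\Delta(F)\ge w(F)\ge1$.
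\end{theorem}

In particular, a generic formula that is satisfiable by entangled states only must contain a knot.

\begin{example}
The constraints $\{1,2,3\}$, $\{1,2,4\}$, $\{1,2,5\}$ on five qubits form a tight knot with $w=1$. They contain no other knot, so $\Delta=1$. Note that this formula has a dimer covering and is emptied by leaf removal.
\end{example}

\subsection{Second step: knots in the random graph}

In all statements about random formulas we assume $0<\alpha\le1$, and take $N$ large in terms of $k$ and $\alpha$. In particular $M\le2N$. ``Large $k$'' means larger than an absolute constant.

\begin{proposition}\label{few}
Under the hypotheses of Theorem \ref{main}(a), w.h.p.\ $F$ has no knot. For large $k$ and $\alpha\le1-\eul^{-k/3}$, w.h.p.
\[
\sum_{S\subseteq F\ \mathrm{knot}}w(S)\le2^{\,N-N/(8\alpha k^2)} .
\]
\end{proposition}

For a lower bound it is not enough to find a tight knot, because the other constraints could destroy its extra solution. The next notion rules this out.

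\begin{definition}
A set $S\subseteq F$, possibly empty, is \emph{detached} if there is a subspace $W\subseteq\cH_{[N]\setminus V(S)}$ with $\dim W\ge2^{\,N-|V(S)|-N/k^3}$ such that every projector outside $S$ annihilates $\cH_{V(S)}\otimes W$.
\end{definition}

\begin{proposition}\label{exist}
There is an absolute constant $A\ge1$ such that for large $k$ the following hold w.h.p.
\begin{enumerate}[\rm(i)]
\item The empty set is detached, that is, $\dim\ker H_F\ge2^{\,N-N/k^3}$.
\item If $\alpha\ge A/k$, then $F$ has a detached tight knot $S$ with $|V(S)|\le2AN/(\alpha k^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}]
Given the graph, Theorem \ref{knots} applies almost surely to all subformulas at once. Part (a) then follows from Proposition \ref{few}. Part (c) follows from Propositions \ref{few} and \ref{exist}(i), because $1/k^3\le1/(40\alpha k^2)$ for $k\ge40$.

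For (b), take $C=3A$ and let $S$ and $W$ be given by Proposition \ref{exist}(ii). Regard $S$ as a formula on the qubits $V(S)$. By Theorem \ref{knots} it has a solution $\ket\psi$ orthogonal to all of its product solutions. The space $\ket\psi\otimes W$ lies in $\ker H_F$. It is orthogonal to every product solution of $F$, since the factor of such a solution on $V(S)$ is a product solution of $S$. Hence $\Delta(F)\ge\dim W\ge2^{\,N-3AN/(\alpha k^2)}$.
\end{proof}

\section{Algebraic argument}\label{algebra}

In this section we prove Theorem \ref{knots}. Product states are parametrized by $Y=(\mathbb{CP}^1)^N$. Let $\one_a\in\{0,1\}^N$ be the indicator vector of $a$, and let $\one=(1,\dots,1)$. The sections of the line bundle $\cO(\one)$ on $Y$ are the multilinear forms, so $H^0(\cO(\one))$ is the dual of $\cH_{[N]}$. In the same way $\bra{\Phi^a}$ is a section $f_a$ of $\cO(\one_a)$. By definition, $\ker H_F$ is the annihilator of
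\begin{equation}\label{ideal}
I_F=\sum_{a\in F}f_a\cdot H^0(\cO(\one-\one_a))\ \subseteq\ H^0(\cO(\one)).
\end{equation}

\begin{lemma}\label{kunneth}
The line bundle $\cO(\one-d_S)$ has no cohomology outside degree $q(S)$, and its cohomology in that degree has dimension $w(S)$.
\end{lemma}

\begin{proof}
On the projective line, $\cO(1-d)$ has only $H^0$, of dimension $2-d$, when $d\le1$. It has no cohomology when $d=2$. It has only $H^1$, of dimension $d-2$, when $d\ge3$ \cite[Theorem III.5.1]{Har}. Apply the K\"unneth formula.
\end{proof}

\begin{proof}[Proof of Theorem \ref{knots}]
Each $\cO(\one_a)$ is generated by its global sections. By Bertini's theorem \cite[Corollary III.10.9]{Har}, applied once for each constraint, the common zero scheme $X$ of the $f_a$ is almost surely either empty or smooth of codimension $M$. Consider the Koszul complex twisted by $\cO(\one)$,
\[
0\to\cK_M\to\dots\to\cK_1\to\cK_0,\qquad \cK_j=\bigoplus_{|S|=j}\cO(\one-d_S).
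\]
At a point of $X$ the $f_a$ form a regular sequence, and at any other point one of them is a unit. The complex is therefore exact except at $\cK_0$. Let $\cZ_j$ be the image of $\cK_j$ in $\cK_{j-1}$, with $\cZ_{M+1}=0$. Then $\cZ_M\cong\cK_M$, and $\cZ_1$ is the ideal sheaf of $X$ twisted by $\cO(\one)$.

Since $X$ is reduced, $H^0(\cZ_1)$ consists of the multilinear forms that vanish on all product solutions. It is thus the annihilator of $\cP_F$. The image of $H^0(\cK_1)$ in it is $I_F$. Hence
\[
\Delta(F)=\dim\operatorname{coker}\bigl(H^0(\cK_1)\to H^0(\cZ_1)\bigr).
\]
For $1\le j\le M$ the short exact sequence $0\to\cZ_{j+1}\to\cK_j\to\cZ_j\to0$ gives an exact sequence
\begin{equation}\label{les}
H^{j-1}(\cK_j)\to H^{j-1}(\cZ_j)\to H^j(\cZ_{j+1})\to H^j(\cK_j).
\end{equation}
Put $b_j=\dim H^{j-1}(\cZ_j)$. The case $j=1$ gives $\Delta(F)\le b_2$. The other cases give $b_j\le\dim H^{j-1}(\cK_j)+b_{j+1}$. By Lemma \ref{kunneth}, for $j\ge2$ the dimension of $H^{j-1}(\cK_j)$ is the sum of $w(S)$ over the knots of size $j$. Summing over $j$ proves the upper bound.

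If $F$ is a tight knot, no nonempty $S$ has $q(S)=|S|$. So $H^j(\cK_j)=0$ for all $j\ge1$, and the middle map of \eqref{les} is always onto. It follows that
\[
\Delta(F)=b_2\ge b_3\ge\dots\ge b_M=\dim H^{M-1}(\cK_M)=w(F).\qedhere
\]
\end{proof}

\section{Counting argument}\label{counting}

In this section we prove Proposition \ref{few}. We write $C_k$ for constants that depend only on $k$. Fix a set $S$ of $s\ge1$ constraint labels. Put $x=ks/N$, and let $P_1,\dots,P_N$ be independent Poisson variables of mean $x$.

\begin{lemma}\label{poisson}
For every function $g\ge0$ we have $\EE\,g(d_S)\le C_k\sqrt s\ \EE\,g(P_1,\dots,P_N)$.
\end{lemma}

\begin{proof}
The event $\sum_iP_i=ks$ has probability at least $1/(\eul\sqrt{ks})$. Conditioned on it, the $P_i$ are the occupation numbers of $ks$ independent uniform qubits. Split these qubits into $s$ groups of size $k$. Conditioning further on the absence of repetitions within each group gives the law of $d_S$. This second event has probability at least $(1-k^2/N)^{2N}$, which is bounded away from zero.
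\end{proof}

Define
\[
\pi_j=\PP(P_1\ge j),\qquad y=\frac{N\pi_2}{s}=\frac{k\pi_2}{x},\qquad\theta_s=\frac{\eul^2kM}{3N}\,y\,\eul^{-y}.
\]

\begin{lemma}\label{first}
Fix $\theta<1$. W.h.p.\ there is no knot whose size $s$ satisfies $\theta_s\le\theta$. In particular, w.h.p.\ every knot has more than $s_0=N/(2\alpha k^3)$ constraints.
\end{lemma}

\begin{proof}
Let $u=s/(N\pi_3)$. Apply Lemma \ref{poisson} to the product over qubits of the function that equals $1$ at degrees $0$ and $1$, equals $0$ at degree $2$, and equals $u$ at higher degrees. On a knot this product is $u^{s-1}$, so
\[
\PP(S\text{ is a knot})\le C_k\sqrt s\,u^{1-s}(1-\pi_2+u\pi_3)^N\le C_k\sqrt s\,u^{1-s}\eul^{(1-y)s}.
\]
Comparing the Poisson series term by term gives $\pi_3\le x\pi_2/3$, that is, $1/u\le xy/3$. Together with $\binom Ms\le(\eul M/s)^s$, this bounds the expected number of knots of size $s$ by $C_k\sqrt s\,u\,\theta_s^{\,s}$.

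Since $\pi_2\le x^2/2$, we have
\begin{equation}\label{thetasmall}
\theta_s\le\frac{\eul^2}{6}\cdot\frac MN\cdot\frac{k^3s}{N}.
\end{equation}
Also $\pi_3\ge\eul^{-2k}x^3/6$, so $u\le C_k(N/s)^2$ and $u\theta_s^3\le C_ks/N$. The expected number of knots with $\theta_s\le\theta$ is therefore at most $C_kN^{-1}\sum_{s\ge3}s^{3/2}\theta^{s-3}$, which tends to zero. Finally, \eqref{thetasmall} gives $\theta_s\le\eul^2/12+o(1)<2/3$ for $s\le s_0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{few}]
\emph{The case $\alpha<3/(\eul k)$.} Since $y\eul^{-y}\le1/\eul$, every $s$ has $\theta_s\le\eul k\alpha/3+o(1)$. Lemma \ref{first} excludes all knots.

\emph{The case $k=3$ and $\alpha<\alphadc(3)$.} Choose $\alpha'\in(\alpha,\alphadc(3))$ and extend $F$ to a random formula $F'$ of density $\alpha'$. Suppose that $F$ has a knot $S$ of size $s>s_0$. Its $s-1$ qubits of degree at least three use all but at most three of its $3s$ incidences. Hence $s-1\le|V(S)|\le s+2$.

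Given $F$, each new constraint falls inside $V(S)$ with probability bounded away from zero. So with probability $1-o(1)$ at least three of them do. Then $F'$ has $s+3$ constraints on at most $s+2$ qubits, and has no dimer covering. As $F'$ has a dimer covering w.h.p., the probability that such an $S$ exists tends to zero. Smaller knots are excluded by Lemma \ref{first}.

\emph{The case of large $k$ and $\alpha\le1-\eul^{-k/3}$.} Here $M\le N$. We first exclude knots with $x\ge1$. If $1\le x\le\sqrt k$, then $\pi_2\ge1/4$ and $y\ge\sqrt k/4$. Thus $\theta_s\le1/2$ and Lemma \ref{first} applies.

If $x>\sqrt k$, then $\beta=s/N$ lies in $[k^{-1/2},\,1-\frac12\eul^{-k/3}]$. The binary entropy, in natural units, satisfies
\[
h(\beta)\le\beta(1-\beta)\Bigl(2+\ln\frac1{\beta(1-\beta)}\Bigr)\le0.4\,k\beta(1-\beta).
\]
A knot leaves at least $N-s$ qubits with degree at most one, and $\PP(P_1\le1)\le\eul^{-0.9x}$. By Lemma \ref{poisson}, the expected number of knots of size $s$ is at most
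\[
C_k\sqrt N\binom Ns^2\eul^{-0.9x(N-s)}\le C_k\sqrt N\,\eul^{-0.1k\beta(1-\beta)N}.
\]
The sum of these bounds tends to zero.

So w.h.p.\ every knot has $s>s_0$ and $x<1$. In this range, $(d-2)_+\le\binom d3$ gives
\[
\EE|2-P_1|=2-x+2\,\EE(P_1-2)_+\le2-x+x^3/3\le2\eul^{-x/3}.
\]
Moreover $\eul M/s\le6k^3$. Lemma \ref{poisson} yields
\[
\EE\sum_{|S|=s}w(S)\le C_k\sqrt N\,2^N\bigl(6k^3\eul^{-k/3}\bigr)^s\le C_k\sqrt N\,2^N\eul^{-ks_0/4}.
\]
Since $ks_0/4=N/(8\alpha k^2)$ and $\eul>2$, summing over $s$ and applying Markov's inequality finishes the proof.
\end{proof}

\section{Converse statement: existence of knots}\label{converse}

In this section we prove Proposition \ref{exist}. A knot is fragile, since deleting a single constraint can create qubits of degree two. We therefore design a larger structure, a \emph{scaffold}, that still contains a tight knot after a small fraction of it is deleted. We then show that $F$ contains most of a scaffold.

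The constant $A\ge1$ is fixed in Lemma \ref{second}. Let $k$ be large and $A/k\le\alpha\le1$. Put
\[
\gamma=\frac A{\alpha k^3},\qquad\lambda=k^2\gamma\in[1/k,1],\qquad\Gamma=\frac k{\lambda^2}\in[k,k^3],\qquad\delta=\frac1{100\ln k}.
\]
Let $n$ be the largest multiple of $4$ not exceeding $\gamma N$, and let $r=\lfloor n/\ln k\rfloor$.

\subsection{Scaffolds}

Take $n$ vertices, called \emph{hubs}, and $2n-r$ boxes with $k$ slots each. Some slots are marked, and the boxes form four layers:
\begin{center}
\begin{tabular}{c|l|l}
layer & boxes & type\\ \hline
0 & $n$ with one marked slot & spare\\
1 & $n/2$ with two marked slots & light\\
2 & $n/4$ with four marked slots & heavy\\
3 & $n/4-5r$ with four marked slots, and $4r$ with five & heavy
\end{tabular}
\end{center}
Each layer has $n$ marked slots. Fill them with the hubs by a uniform bijection, independently for each layer. Fill every unmarked slot with a new vertex. There are at most $2kn\le2N/k$ vertices in all, and we send them into $[N]$ by a uniform injection.

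The boxes become a random set $\Sigma$ of $k$-subsets of $[N]$. We denote its law by $\mu$ and call its possible values scaffolds. The light and heavy constraints are called \emph{main} constraints, and there are $n-r$ of them. Each hub lies in one spare, one light and two heavy constraints. Every other qubit of $V(\Sigma)$ lies in a single constraint.

\begin{lemma}\label{extract}
After any $r/20$ or fewer constraints are deleted from a scaffold, the remainder contains a tight knot.
\end{lemma}

\begin{proof}
Let $T_0$ consist of the remaining main constraints that meet no deleted spare. It omits at most $3r/20$ main constraints, each with at most five hubs. Hence $q(T_0)\ge n-r\ge|T_0|$, and in particular $|T_0|\ge3$.

Write $\iota(T)=|T|-q(T)$. Start from the heavy constraints of $T_0$, on whose subsets $\iota(T)=|T|$. Add the light constraints of $T_0$ one at a time. Stop as soon as the current family has a subset $T$ with $|T|\ge2$ and $\iota(T)\le1$. This happens eventually because $\iota(T_0)\le0$. Let $\ell$ be the last constraint added.

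Consider a nonempty $T'\subseteq T$. If $|T'|\le2$, then $\iota(T')=|T'|\ge1$. If $|T'|\ge3$, then $\iota(T'\setminus\{\ell\})\ge2$ by the stopping rule. Since $\ell$ has only two hubs, adding it lowers $\iota$ by at most one, and again $\iota(T')\ge1$. In particular $\iota(T)=1$.

Let $S$ consist of $T$ and the spares of all hubs with $d_T(i)=2$. None of these spares was deleted, by the choice of $T_0$. No qubit has degree two in $S$. Each spare adds one to both the size and $q$, so $\iota(S)=1$ and $S$ is a knot.

To see that $S$ is tight, note that adding a spare to any set never lowers $\iota$. So $\iota\ge1$ on every subset of $S$ that meets $T$. A nonempty set of spares has $q=0$, so it also has $\iota\ge1$.
\end{proof}

\subsection{A truncated second moment}

Fix a number $p\in(0,1)$ with $p\ge\alpha N/(3\binom Nk)$. For a subset $U$ of a scaffold define
\[
\kappa(U)=\sum_i\varepsilon(d_U(i))-|U|,\qquad\varepsilon(0)=\varepsilon(1)=0,\quad\varepsilon(2)=\tfrac13,\quad\varepsilon(3)=1,\quad\varepsilon(4)=2 .
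\]

\begin{lemma}\label{spread}
There is an absolute constant $C_1$, independent of $A$, such that every subset $U$ of a fixed scaffold satisfies
\[
p^{-|U|}\,\PP(U\subseteq\Sigma)\le(C_1/A)^{|U|}\,\Gamma^{\kappa(U)}.
\]
\end{lemma}

\begin{proof}
Let $u=|U|$, and call a qubit \emph{shared} if $d_U(i)\ge2$. Suppose there are $b$ shared qubits, with total degree $D\le5u$. Then $v=|V(U)|=ku-D+b$.

If $U\subseteq\Sigma$, then each constraint of $U$ comes from its own box, and its shared qubits occupy marked slots. For a constraint with $j\le5$ shared qubits, the box and the placement of its qubits in the slots can be chosen in at most $2n\cdot5^j(k-j)!\le2n\,k!\,(10/k)^j$ ways. This gives at most $(2n\,k!)^u(10/k)^D$ choices in all.

Fix one choice. The slots of each shared qubit must hold a common hub. There are at most $n^b$ ways to name these hubs. The $D$ slots then receive them with probability at most $(\eul/n)^D$, because $n(n-1)\cdots(n-j+1)\ge(n/\eul)^j$ for $j\le n$. Finally, the injection must send $v$ specified vertices to specified qubits. This has probability at most $N^{-v}\eul^{2v^2/N}\le N^{-v}\eul^{4u}$, where we used $v\le N/2$ and $v^2\le2k^2nu\le2Nu$.

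We multiply these bounds and use $p\ge\alpha Nk!/(3N^k)$ and $\gamma N/2\le n\le\gamma N$. With $C_1=6\eul^4(20\eul)^5$, we obtain
\[
p^{-u}\,\PP(U\subseteq\Sigma)\le\Bigl(\frac{C_1\gamma}\alpha\Bigr)^u\prod_{i\ \mathrm{shared}}k^{-d_U(i)}\gamma^{1-d_U(i)} .
\]
Here $\gamma/\alpha=1/(A\Gamma)$. The factors for degrees $2$, $3$ and $4$ are $1/\lambda\le\Gamma^{1/3}$, $\Gamma$ and $\lambda\Gamma^2\le\Gamma^2$, respectively.
\end{proof}

\begin{lemma}\label{expand}
There is an absolute constant $\rho\in(0,1)$ such that w.h.p.\ every set $T$ of at most $\rho n$ main constraints of $\Sigma$ has $q(T)\le\max(2|T|/3,\sqrt n)$.
\end{lemma}

\begin{proof}
If this fails, then for some $t$ with $\sqrt n<t\le5\rho n$ there are $t$ hubs whose main boxes all lie in a set of $\lfloor3t/2\rfloor$ main boxes. Such a set has at most $8t$ marked slots. The three main layers are independent, so for a given $t$ the probability is at most
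\[
\Bigl(\frac{\eul n}t\Bigr)^{t}\Bigl(\frac{\eul n}t\Bigr)^{3t/2}\Bigl(\frac{8t}n\Bigr)^{3t}=\Bigl(8^3\eul^{5/2}\sqrt{t/n}\Bigr)^t .
\]
For small $\rho$ this is at most $2^{-t}$. Now sum over $t>\sqrt n$.
\end{proof}

We call a scaffold \emph{expanding} if it has the property in Lemma \ref{expand}.

\begin{lemma}\label{second}
Let $A=4\eul C_1\rho^{-1}\eul^{3/\rho}$. For large $k$, every expanding scaffold $\sigma$ satisfies
\[
\sum_{U\subseteq\sigma,\ |U|\ge\delta n}p^{-|U|}\,\PP(U\subseteq\Sigma)\le2^{1-\delta n}.
\]
\end{lemma}

\begin{proof}
Let $U\subseteq\sigma$ have $u$ constraints, of which $m$ are main. Call a hub of $\sigma$ \emph{full} if its three main constraints lie in $U$, and let $t$ be the number of full hubs. Each constraint of $U$ divides one unit of charge equally among its hubs. If hub $i$ receives $c_i$ in total, then $\kappa(U)=\sum_i\bigl(\varepsilon(d_U(i))-c_i\bigr)$.

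A full hub contributes $1/20$ to this sum if it is one of the $20r$ hubs in a box with five marked slots. Any other full hub contributes $0$. A hub that is not full has degree at most three, with $c_i\ge9/20$ at degree two and $c_i\ge29/20$ at degree three. It therefore has $\varepsilon(d_U(i))\le3c_i/4$. Writing $c$ for the total charge on hubs that are not full, we get
\begin{equation}\label{kappa}
\kappa(U)\le r,\qquad\kappa(U)\le\frac t{20}-\frac c4 .
\end{equation}
A full hub receives at most $1$ from main constraints and at most $2$ in all. Hence $c\ge m-t$ and $c\ge u-2t$.

There are at most $(2\eul n/u)^u$ sets $U$ of size $u$. Suppose first that $\delta n\le u\le\rho n$. By expansion, $t\le2m/3$ or $t\le\sqrt n$. In both cases $c\ge t/2$ for large $N$. Then $u\le c+2t\le5c$, and \eqref{kappa} gives $\kappa(U)\le-0.15c\le-0.03u$. By Lemma \ref{spread}, the sets of size $u$ contribute at most
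\[
\bigl(2\eul\,\delta^{-1}(C_1/A)\,k^{-0.03}\bigr)^u\le2^{-u}
\]
when $k$ is large.

If $u>\rho n$, we use $\Gamma^{\kappa(U)}\le\Gamma^r\le\eul^{3n}\le\eul^{3u/\rho}$. The contribution is again at most $2^{-u}$, by the choice of $A$. Summing over $u\ge\delta n$ proves the lemma.
\end{proof}

\subsection{Planting}

Let $R$ contain each $k$-subset of $[N]$ independently with probability $p$, and let $\nu$ be its law. The next lemma is the resampling argument of \cite{MNSZ}. We state it as a coupling because we also need to control the constraints outside the scaffold.

\begin{lemma}\label{plant}
One can couple $R$ with a pair $(\Sigma',R')$ of law $\mu\otimes\nu$ so that $R\subseteq\Sigma'\cup R'$ and, w.h.p., $|\Sigma'\setminus R|<\delta n$.
\end{lemma}

\begin{proof}
Take $\Sigma$ independent of $R$ and put $J=\Sigma\cup R$. Let $(\Sigma',R')$ be a conditionally independent copy of $(\Sigma,R)$ given $J$. This pair has law $\mu\otimes\nu$. Moreover $R\subseteq J=\Sigma'\cup R'$ and $\Sigma'\setminus R\subseteq\Sigma\cap\Sigma'$.

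Let $L=2n-r$ and $Z(j)=p^{-L}\,\PP(\Sigma\subseteq j)$. For $\sigma\subseteq j$ we have $\PP(\Sigma=\sigma,J=j)=\mu(\sigma)\nu(j)p^{-L}$. Thus $\PP(J=j)=Z(j)\nu(j)$, which gives $\PP(Z(J)\le1/N)\le1/N$. It also gives
\[
\PP(\Sigma'=\sigma'\mid J,\Sigma)=\frac{\mu(\sigma')\,p^{-L}\,\one\{\sigma'\subseteq J\}}{Z(J)} .
\]
Given $\Sigma=\sigma$, the event $\sigma'\subseteq J$ has probability $p^{L-|\sigma\cap\sigma'|}$. Hence, for expanding $\sigma$,
\[
\PP\bigl(Z(J)>1/N,\ |\Sigma\cap\Sigma'|\ge\delta n\ \big|\ \Sigma=\sigma\bigr)\le N\sum_{\sigma':\,|\sigma\cap\sigma'|\ge\delta n}\mu(\sigma')\,p^{-|\sigma\cap\sigma'|}\le N2^{1-\delta n}.
\]
The last step groups the terms by $U=\sigma\cap\sigma'$ and applies Lemma \ref{second}. Since $\Sigma$ is expanding w.h.p., the lemma follows.
\end{proof}

The last ingredient is a criterion for being detached. It is proved in Appendix \ref{appLLL}.

\begin{lemma}\label{detach}
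For large $k$ and any $0<\alpha\le1$, w.h.p.\ there is a set $B$ of at most $2^{-k}N$ qubits with the following property. A set $S\subseteq F$ is detached whenever $V(S)\cap B=\emptyset$ and every constraint outside $S$ has at most $k/10$ qubits in $V(S)$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{exist}]
Part (i) is Lemma \ref{detach} with $S=\emptyset$.

For (ii), let $a_1,a_2,\dots$ be independent uniform $k$-sets, of which the first $M$ form the graph of $F$. W.h.p.\ these $M$ sets are distinct. Let $M_1$ be an independent Poisson variable of mean $\alpha N/2$, and put
\[
R=\{a_1,\dots,a_{M_1}\},\qquad R''=\{a_{M_1+1},\dots,a_{M_1+M}\}.
\]
These two sets are independent, and $R$ has law $\nu$ with $p=1-\exp\bigl(-\alpha N/(2\binom Nk)\bigr)\ge\alpha N/(3\binom Nk)$. W.h.p.\ $R\subseteq F$. Construct the coupling of Lemma \ref{plant} independently of $R''$. Then $F\subseteq\Sigma'\cup R'\cup R''$, and $\Sigma'$, $R'$, $R''$ are independent.

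Call a member of $R'\cup R''$ \emph{bad} if it has more than $k/10$ qubits in $V(\Sigma')$. Since $|V(\Sigma')|\le2N/k$, a uniform $k$-set has this property with probability at most $2^k(2/k)^{k/10}\le2^{-k}$. Given $\Sigma'$, the number of bad sets is at most a sum of two binomial variables of total mean at most $2\cdot2^{-k}N$. So w.h.p.\ it is at most $3\cdot2^{-k}N$.

Delete from $\Sigma'$ every constraint that is not in $R$, or meets a bad set, or meets $B$. Each qubit lies in at most four constraints of $\Sigma'$. So w.h.p.\ the number of deletions is at most
\[
\delta n+4(3k+1)2^{-k}N\le r/20,
\]
where we used $n\ge N/(2k^3)$. By Lemma \ref{extract}, the remainder contains a tight knot $S$. It satisfies $S\subseteq F$, $V(S)\cap B=\emptyset$ and $|V(S)|\le2kn\le2AN/(\alpha k^2)$.

Now let $a\in F\setminus S$. If $a\in\Sigma'$, then $a$ meets $V(S)$ only in hubs, and so in at most five qubits. Otherwise $a\in R'\cup R''$. In that case $a$ is either bad, and disjoint from $V(S)$, or it has at most $k/10$ qubits in $V(\Sigma')$. Lemma \ref{detach} shows that $S$ is detached.
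\end{proof}

\section{Separable projectors}\label{sepsection}

In this section we prove Theorem \ref{separable}.

\subsection{Degree at most three}

We prove a more explicit statement. At each qubit, assign distinct vectors among $\ket0$, $\ket1$, $(\ket0-\ket1)/\sqrt2$ to the constraints that contain it. Let $\ket{\Phi^a}$ be the product of the vectors assigned to $a$.

\begin{proposition}\label{explicit}
If every qubit lies in at most three constraints, these projectors give the generic dimension.
\end{proposition}

The projectors that give the generic dimension form a Zariski open set, and the separable ones form an irreducible variety. So Proposition \ref{explicit} implies the first half of Theorem \ref{separable}. The proof uses the Cartier operator in characteristic $p$ \cite[Section 1.3]{BK}. It is in the spirit of known results on the invariance of cohomology under square-free degeneration, such as \cite{CV}.

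\begin{proof}
Write one-qubit states as $\ket0+z_i\ket1$. Let $\cM$ be the space of polynomials of degree at most one in each $z_i$. Let $\cM_a\subseteq\cM$ consist of those that do not involve the variables of $a$. By \eqref{ideal}, $\dim\ker H_F=2^N-\operatorname{rank}T_f$, where
\[
T_f:\bigoplus_a\cM_a\to\cM,\qquad(g_a)\mapsto\sum_af_ag_a .
\]
Up to scalars, our projectors give polynomials $f_a^0$ that are products of factors $1$, $z_i$ or $1-z_i$, one for each $i\in a$. Let $f_*$ be the product, over all qubits, of the factors assigned to no constraint. Then $f_*\prod_af_a^0=\prod_iz_i(1-z_i)$.

Let $\varrho$ be the generic rank. It is attained at some tuple $f^1$ with integer coefficients. Choose a prime $p$ such that some $\varrho\times\varrho$ minor of $T_{f^1}$ is nonzero modulo $p$. From now on take coefficients in $\mathbb F_p[[t]]$, and put $f_a=f_a^0+tf_a^1$. The corresponding minor of $T_f$ has a nonzero coefficient of $t^\varrho$. So the $\varrho\times\varrho$ minors of $T_f$ generate an ideal $(t^\omega)$ with $\omega$ finite. It suffices to prove that $\omega=0$, since then $T_{f^0}$ has a nonzero minor of size $\varrho$.

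Let $\Lambda$ be the $\mathbb F_p[[t]]$-linear operator on polynomials that sends $\prod_iz_i^{pj_i+p-1}$ to $\prod_iz_i^{j_i}$ and kills all other monomials. Let $\tilde g$ denote $g$ with $t$ replaced by $t^p$. In characteristic $p$ we have $g^p=\tilde g(z_1^p,\dots,z_N^p)$, and hence $\Lambda(g^pg')=\tilde g\,\Lambda(g')$. With $Q=f_*\prod_af_a$, define
\[
\Theta(g)=\Lambda(Q^{p-1}g),\qquad\Theta_a(g)=\Lambda\bigl((Q/f_a)^{p-1}g\bigr).
\]
In each variable, $\Lambda$ sends degree at most $3p-2$ to degree at most one, and degree at most $2p-2$ to degree zero. Now $Q$ has degree at most three in each variable, and $Q/f_a$ has degree at most two in the variables of $a$. Thus $\Theta$ preserves $\cM$ and $\Theta_a$ preserves $\cM_a$. Furthermore $\Theta(f_ag)=\tilde f_a\,\Theta_a(g)$, which says that
\begin{equation}\label{intertwine}
\Theta\circ T_f=T_{\tilde f}\circ\bigoplus_a\Theta_a .
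\end{equation}

At $t=0$ the operators $\Theta$ and $\Theta_a$ are tensor products of operators in one variable. Since $(1-z)^{p-1}=1+z+\dots+z^{p-1}$, the map $g\mapsto\Lambda\bigl(z^{p-1}(1-z)^{p-1}g\bigr)$ fixes $1$ and $z$. For the same reason $\Lambda(g^{p-1})=1$ for each $g\in\{z,\ 1-z,\ z(1-z)\}$. So $\Theta$ on $\cM$ and $\Theta_a$ on $\cM_a$ are the identity modulo $t$, and are invertible over $\mathbb F_p[[t]]$.

By \eqref{intertwine}, the $\varrho\times\varrho$ minors of $T_f$ and of $T_{\tilde f}$ generate the same ideal. That is, $(t^\omega)=(t^{p\omega})$, and so $\omega=0$.
\end{proof}

\subsection{A counterexample of degree four}

Take the four pairs $\{1,2\},\{1,2\},\{1,2\},\{2,3\}$, and pad each with $k-2$ qubits of its own. The resulting graph has a dimer covering and maximum qubit degree four. Consider constraint vectors of the form $\ket{\varphi_j}\otimes\ket{0\cdots0}$, where $\varphi_j$ is a state of the $j$-th pair. Any separable projectors take this form after a change of basis on each padding qubit. The Hamiltonian is then block diagonal in the computational basis of the padding qubits, so
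\[
\dim\ker H_F=\sum_{J\subseteq\{1,2,3,4\}}(2^{k-2}-1)^{4-|J|}\,D_J(\varphi).
\]
Here $D_J(\varphi)$ is the kernel dimension, on the qubits $1,2,3$, of the constraints $\varphi_j$ with $j\in J$. A generic $\varphi$ minimizes all the $D_J$ at once.

Let $J=\{1,2,3,4\}$. If $\varphi_4$ is a product state, then $D_J\ge1$. Indeed, the first three constraints leave a solution on the qubits $1,2$, and qubit $3$ alone can satisfy the fourth.

Now let $\varphi_1,\varphi_2,\varphi_3$ span the symmetric subspace and let $\varphi_4$ be the singlet. A solution of the first three constraints is a singlet on $1,2$ tensored with a nonzero vector $v$ on qubit $3$. Contracting it with $\bra{\varphi_4}$ gives $\pm v/2\ne0$, so $D_J=0$. Hence a generic $\varphi$ gives a strictly smaller kernel than any separable choice. This completes the proof of Theorem \ref{separable}. \qed

\section{Conclusion}

Dimer coverings decide whether a generic formula has product solutions. Whether these solutions span the kernel depends on a second feature of the graph, its knots. For $k=3$ the random graph has no knots anywhere in the PRODSAT phase. For large $k$ knots appear at a density of order $1/k$, always with a number of constraints proportional to $N$, and they carry solutions that no superposition of product solutions can produce.

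Several questions remain. Our constants $C$ and $k_0$ are very large, and the case $4\le k<k_0$ is open for $\alpha\ge3/(\eul k)$. It would be interesting to know whether $k=3$ is the only value $k\ge3$ with a product basis throughout the phase. We locate the loss of the product basis only up to a constant factor, and do not prove that it has a sharp threshold. Theorem \ref{main}(c) leaves out the window $1-\eul^{-k/3}<\alpha<\alphadc(k)$. Closing it would show that the fraction of the kernel spanned by product states drops from $1-o(1)$ to $0$ exactly at $\alphadc(k)$. Finally, the counterexample in Theorem \ref{separable} is irregular, so it does not settle the separable question for random regular graphs of degree at least four.

\appendix

\section{The quantum local lemma}\label{appLLL}

We prove Lemma \ref{detach}. We use the counting form of the quantum Lov\'asz local lemma. The idea of satisfying the constraints around high degree qubits separately, with a product state, also comes from \cite{AKS}.

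\begin{theorem}[\cite{AKS}]\label{qlll}
Let $0<\eta<1$. Consider $M$ projectors on a system of qubits, each sharing qubits with at most $D$ others. Suppose that the rank of each is at most $\eta(1-\eta)^D$ times the dimension of the space. Then the dimension of their common kernel is at least $(1-\eta)^M$ times the dimension of the space.
\end{theorem}

\begin{proof}[Proof of Lemma \ref{detach}]
\emph{Expansion.} We claim that w.h.p.\ any $m\ge1$ constraints with $km\le2^{1-k}N$ cover more than $0.95km$ qubits. Reveal their qubits one at a time. Each repeats an earlier one with conditional probability at most $\zeta=2km/N\le2^{2-k}$, and a failure needs at least $km/20$ repetitions. The union bound for a given $m$ is
\[
\binom Mm2^{km}\zeta^{km/20}\le\bigl(4\eul k\,2^k\zeta^{k/20-1}\bigr)^m\le(2km/N)^m
\]
for large $k$. The sum over the allowed $m$ tends to zero.

\emph{The set $B$.} Let $B_0$ be the set of qubits of degree greater than $k^2$. The empirical degree distribution converges in probability to the Poisson law of mean $k\alpha\le k$. So w.h.p.\ $|B_0|\le4^{-k}N$.

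Start with $B=B_0$. While some constraint has more than $k/10$ qubits in $B$ without being contained in $B$, add its qubits to $B$. After $m$ steps, $B$ contains $m$ constraints and has at most $|B_0|+0.9km$ qubits. This would contradict expansion at $m=\lfloor20|B_0|/k\rfloor+1$. So the process stops earlier, with $|B|\le19|B_0|\le2^{-k}N$.

By expansion again, $B$ contains fewer than $\lfloor2^{1-k}N/k\rfloor$ constraints, and these satisfy Hall's condition. They have a dimer covering, and hence almost surely a product solution $\ket\chi\in\cH_B$ \cite{LLMSS,LMRV}.

\emph{The remaining constraints.} Let $S$ be as in the lemma. A constraint $a\notin S$ that is not contained in $B$ has $j\le k/5$ qubits in $B\cup V(S)$. Expand $\ket{\Phi^a}$ in the computational basis of these $j$ qubits. The coefficients are $2^j$ vectors on the other $k-j$ qubits of $a$. Let $\Pi'_a$ be the projector onto their span. Every state annihilated by $\Pi'_a$ satisfies $a$.

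The relative rank of $\Pi'_a$ is at most $2^{2j-k}\le2^{-3k/5}$. It acts only on qubits outside $B_0$, so it shares qubits with at most $k^3$ of the other new projectors. Theorem \ref{qlll} applies with $\eta=2^{-k/2}$ on the qubits outside $B\cup V(S)$. The common kernel $W'$ of the $\Pi'_a$ therefore satisfies
\[
\dim W'\ge2^{\,N-|V(S)|-|B|}\,(1-2^{-k/2})^{2N}\ge2^{\,N-|V(S)|-N/k^3}.
\]
The space $W=\ket\chi\otimes W'$ shows that $S$ is detached.
\end{proof}

\end{document}
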